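# What a Late Eavesdropper Learns from Differentially Private Bipartite Consensus with Time-Varying Noises

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Ke and Zhang proposed a bipartite consensus algorithm whose Laplace noise may grow with time, so that late messages do not expose the states. This paper determines what those messages do expose. An eavesdropper taps a set of agents from time $m$ on, and $m$ tends to infinity. We assume a fixed, undirected, connected and structurally balanced network, deterministic stochastic approximation step-sizes below the inverse of the largest Laplacian eigenvalue, and a finite privacy level from time zero. The eavesdropper's limiting information is shown to be exactly a noisy copy of certain slow Laplacian modes of the initial state, selected by a square-summability test. Pure differential privacy obeys a boundedness test instead, and its limiting level is computed exactly when all agents are tapped. For the harmonic step-size matched to the spectral gap, with all agents tapped, initial states with equal signed averages become indistinguishable in total variation if and only if the noise variances have an infinite sum. They become indistinguishable in the pure sense if and only if the variances are unbounded. We also give bounds for finite starting times and the exact trade-off with the convergence rate.

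## I. Introduction

Agents that cooperate with some neighbors and compete with others can agree on a common magnitude with two opposite signs. Altafini [2] showed that this bipartite consensus occurs on connected, structurally balanced networks. The exchanged messages carry information about the initial opinions, and differential privacy is a standard way to limit that information.

Early private consensus algorithms use exponentially decaying noise [3], [4]. Wang, Ke and Zhang [1] objected that such noise eventually leaves the states in plain view. They proved that vanishing step-sizes permit noise of increasing variance, and related results now cover communication delays [5].

The usual privacy level does not measure this benefit, because it concerns an attacker who hears the first message. By that measure, the best algorithm in the family of [4] adds noise only once. The benefit intended in [1] concerns late messages, which suggests the following questions. What can be learned by someone who starts listening late and then listens forever? Does it matter whether the noise decays, stays constant or grows?

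Let $\alpha_k$ be the step-size and $b_k$ the noise scale. The answers are governed by one sequence for each Laplacian eigenvalue $\lambda$:
$$\rho_k(\lambda)=\frac{\alpha_kb_k}{\prod_{l\le k}(1-\alpha_l\lambda)} .$$
Under Assumptions 2.1 and 2.2 below, we make three contributions.

- The tail $\sigma$-field of the tapped messages is identified for every schedule and every tapped set. An observable mode survives exactly when $\rho(\lambda)$ is square summable. With all agents tapped, something besides the consensus value survives exactly when the algorithm converges at its noise-free rate.

- Pure differential privacy retains an observable mode exactly when $\rho(\lambda)$ is bounded. With all agents tapped, the limiting level is the value of an explicit linear program. For harmonic step-sizes and power-law noise, a continuum of thresholds joins the two tests.

- Bounds with absolute constants are given for every starting time, with all agents tapped. We also design an algorithm that keeps the privacy level of the optimal algorithm in [4] and has arbitrarily close to its variance. At a fixed privacy level, it reduces a late eavesdropper's limiting advantage by a factor of order $\sqrt N$ on $N$ agents. This order is optimal.

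Several ideas come from earlier work. Explaining a change of data by a later shift of the noise underlies privacy amplification by iteration [6], [7], where a final iterate is released. Amplification by decentralization [8], [9] treats Gaussian noise and curious participants who are present from the start. Observability is a known tool for privacy analysis and attacks [10], [11]. The exponent $1/2$ that separates slow and fast modes is familiar from urn models [12] and appears in the rates of [1]. Tail events of independent sums and square-summable translations go back to Orey [13] and Shepp [14]. To our knowledge, neither the exact information in the late messages of a private consensus algorithm nor its limiting privacy level has been determined before.

Section II sets up the problem, and Section III contains the results and proofs. Section IV works out an example, and Section V concludes.

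*Notation.* The $i$-th unit vector is $e_i$, and $\|\cdot\|$ is the Euclidean or operator norm. For a sequence of vectors $u=(u(k))$, $\|u\|_q$ is the $\ell^q$ norm of all its entries. $\mathrm{Lap}(0,b)$ has density $e^{-|z|/b}/(2b)$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Implied constants may depend on all fixed data, but not on time.

## II. Preliminaries and problem formulation

### A. Graph theory

Consider an undirected signed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weighted adjacency matrix $A=(a_{ij})$ and no self-loops. The degrees are $c_i=\sum_j|a_{ij}|$, with extremes $c_{\min}$ and $c_{\max}$. Put $D=\mathrm{diag}(c_1,\dots,c_N)$ and $L=D-A$. Let $E_\lambda$ be the eigenspace of $L$ for $\lambda$, and $\Pi_\lambda$ the orthogonal projection onto it.

**Assumption 2.1.** The graph is connected and structurally balanced: there is $s\in\{\pm1\}^N$ with $s_ia_{ij}s_j\ge0$ for all $i,j$.

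**Lemma 2.1** [2]. Under Assumption 2.1, the eigenvalues of $L$ satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $E_0=\mathbb Rs$.

In particular, $As=Ds$. Also $c_i=e_i^TLe_i\le\lambda_N$.

### B. Problem formulation

In the algorithm of [1], agent $i$ sends $y_i(k)$ to its neighbors at each time $k\ge0$, where
$$y(k)=x(k)+b_k\xi(k),\tag{1}$$
$$x(k+1)=(I-\alpha_kD)x(k)+\alpha_kAy(k)=(I-\alpha_kL)x(k)+\alpha_kb_kA\xi(k).\tag{2}$$
The $\xi_i(k)$ are independent $\mathrm{Lap}(0,1)$ variables, and $\alpha_k,b_k>0$ are deterministic. Define
$$p_k(z)=\prod_{l<k}(1-\alpha_lz),\qquad P_k=p_k(L),\qquad \rho_k(z)=\frac{\alpha_kb_k}{p_{k+1}(z)} .$$

**Assumption 2.2.** The schedule satisfies both of the following conditions.

a) $\alpha_k<1/\lambda_N$ for all $k$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2b_k^2<\infty$.

b) $\sum_kp_k(c_{\min})/b_k<\infty$.

**Remark 2.1.** Part a) is Assumption 3.1 a) of [1] together with a bound that prevents overshoot. Part b) says that the privacy level from time zero is finite; see (10). The states converge in mean square to $x^\star s$, as in [1] or by (14), where
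$$x^\star=\frac1Ns^T\Big(x(0)+\sum_k\alpha_kb_kD\xi(k)\Big),\qquad \mathrm{Var}(x^\star)=\frac{2\sum_ic_i^2}{N^2}\sum_k\alpha_k^2b_k^2.\tag{3}$$

By part a), $p_k$ is positive on $[0,\lambda_N]$, and
$$p_k(z')/p_k(z)\ \text{ decreases to }0\ \text{ as }k\to\infty,\qquad 0\le z<z'\le\lambda_N.\tag{4}$$

### C. Differential privacy

Fix a nonempty set $\mathcal O\subseteq\mathcal V$ of *tapped* agents. A *late eavesdropper* knows the network and the schedule, and observes $y_i(k)$ for $i\in\mathcal O$ and $k\ge m$. It does not read internal states. Let $\mathcal F_m$ be the $\sigma$-field generated by these messages, and let $\mathcal F_\infty=\bigcap_m\mathcal F_m$. Write $\mathbb P_x$ for the law of the messages when $x(0)=x$.

**Definition 2.1.** For $v\in\mathbb R^N$ and $0\le\eta<1$, the *privacy level* $\epsilon_m(v,\eta)$ is the infimum of all $\epsilon\ge0$ such that
$$\mathbb P_{x+tv}(F)\le e^\epsilon\,\mathbb P_x(F)+\eta\qquad\text{for all }x,\ |t|\le1,\ F\in\mathcal F_m .$$
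The level is *pure* if $\eta=0$. The *advantage* is the total variation distance
$$d_m(v)=\sup_{F\in\mathcal F_m}|\mathbb P_{x+v}(F)-\mathbb P_x(F)| .$$

By linearity, $d_m(v)$ does not depend on $x$. Both quantities are nonincreasing in $m$. The $\delta$-adjacency of [1], [4] corresponds to $v=\delta e_i$.

We need two facts about Laplace noise. The first is the usual composition argument [15]. Put $\psi_\eta(\mu)=\mu^2/2+\mu\sqrt{2\ln(1/\eta)}$.

**Lemma 2.2.** Let $\xi=(\xi_j)$ be independent $\mathrm{Lap}(0,1)$ variables.

1) For $u,u'\in\ell^1$, $0<\eta<1$ and every measurable $F$,
$$\mathbb P(\xi+u\in F)\le e^{\|u\|_1}\mathbb P(\xi\in F),\qquad |\mathbb P(\xi+u\in F)-\mathbb P(\xi\in F)|\le\tfrac12\|u\|_2,$$
$$\mathbb P(\xi+u+u'\in F)\le e^{\|u\|_1+\psi_\eta(\|u'\|_2)}\,\mathbb P(\xi\in F)+\eta .$$

2) Let $0<\theta<1$, and let $T=\sum_jg_j\xi_j$ be a finite sum with $\|g\|_\infty\le\theta$. Suppose that $\eta\ge0$ and $\mathbb P(T+d\in F)\le e^\epsilon\mathbb P(T\in F)+\eta$ for all $F$. Then
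$$e^d\le e^\epsilon+e^d\,\eta^{1-\sqrt\theta}\exp\Big(\frac{\|g\|_2^2}{\sqrt\theta(1-\theta)}\Big).\tag{5}$$
In particular, $\epsilon\ge d$ if $\eta=0$.

*Proof:* 1) At a point $z$, the log-likelihood ratio of $\xi+u$ to $\xi$ is $\sum_j(|z_j|-|z_j-u_j|)$. Its $j$-th term lies in $[-|u_j|,|u_j|]$, which gives the first bound. Under the shifted law, this term has mean $|u_j|+e^{-|u_j|}-1\le u_j^2/2$. Pinsker's inequality gives the second bound. By Hoeffding's inequality, the log-likelihood ratio exceeds $\psi_\eta(\|u\|_2)$ with probability at most $\eta$. Applying this to $u'$, and then the first bound to $u$, gives the third.

2) Let $\nu$ be the positive part of $\mathrm{law}(T+d)-e^\epsilon\,\mathrm{law}(T)$. It has mass at most $\eta$ and is dominated by $\mathrm{law}(T+d)$. With $r=\theta^{-1/2}$, Hölder's inequality gives
$$e^d\,\mathbb Ee^T\le e^\epsilon\,\mathbb Ee^T+\int e^z\,d\nu(z)\le e^\epsilon\,\mathbb Ee^T+\eta^{1-1/r}e^d(\mathbb Ee^{rT})^{1/r}.$$
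Here $\mathbb Ee^{rT}=\prod_j(1-r^2g_j^2)^{-1}\le\exp(r^2\|g\|_2^2/(1-\theta))$. Divide by $\mathbb Ee^T\ge1$. $\square$

**Problems of interest:**

- Which function of the initial state and the noise generates $\mathcal F_\infty$?
- What is the limit of the privacy level, and how does it depend on the growth of the noise?
- What does it cost, in accuracy and in speed, to reveal only $x^\star$?

## III. Main result

We first rewrite the algorithm in modal form and prepare four lemmas. We then treat the limiting information, the limiting privacy level, finite starting times and the convergence rate. Assumptions 2.1 and 2.2 are in force throughout this section.

### A. The algorithm in modal form

Iterating (2) gives
$$X_m:=P_m^{-1}x(m)=x(0)+\sum_{k<m}B_k\xi(k),\qquad B_k=\rho_k(L)A.\tag{6}$$
The observable subspace is $\mathcal K=\mathrm{span}\{L^je_i:i\in\mathcal O,\ j\ge0\}$. It is $L$-invariant, and $\mathcal K\cap E_\lambda=\mathrm{span}\{\Pi_\lambda e_i:i\in\mathcal O\}$. Define
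$$\mathcal S_2=\bigoplus_{\sum_k\rho_k(\lambda)^2<\infty}(\mathcal K\cap E_\lambda),\qquad \mathcal S_0=\bigoplus_{\rho_k(\lambda)\to0}(\mathcal K\cap E_\lambda),\qquad \mathcal S_\infty=\bigoplus_{\sup_k\rho_k(\lambda)<\infty}(\mathcal K\cap E_\lambda).$$
Then $\mathbb Rs\subseteq\mathcal S_2\subseteq\mathcal S_0\subseteq\mathcal S_\infty$. By (4), each condition selects an initial segment of the spectrum, and the last two differ in at most one eigenvalue.

Some modes receive no noise. Let $\mathcal Q$ be the span of the eigenvectors of $L$ that lie in $\ker A$. Such an eigenvector satisfies $Dv=Lv=\lambda v$, so $\lambda\ge c_{\min}$.

**Lemma 3.1.**

1) If $\rho(\lambda)$ is bounded, then $\lambda<c_{\min}$. The matrix $A$ is injective on $\bigoplus_{\lambda<c_{\min}}E_\lambda$, and $\mathcal S_\infty\subseteq\mathcal K\cap\mathcal Q^\perp$.

2) Let $r\in\{2,\infty\}$. If $\zeta\in\mathcal K\cap\mathcal Q^\perp$ and $(B_k^T\zeta)_k\in\ell^r$, then $\zeta\in\mathcal S_r$.

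*Proof:* 1) If $\rho(\lambda)$ were bounded and $\lambda\ge c_{\min}$, then
$$\alpha_k=\rho_k(\lambda)p_{k+1}(\lambda)/b_k=O(p_k(c_{\min})/b_k)$$
would be summable, contrary to Assumption 2.2. For nonzero $\zeta\in\bigoplus_{\lambda<c_{\min}}E_\lambda$, we have $\zeta^TA\zeta=\zeta^TD\zeta-\zeta^TL\zeta>0$. The inclusion holds because $\mathcal Q$ involves only eigenvalues $\lambda\ge c_{\min}$.

2) Let $\zeta\ne0$, and let $\lambda$ be the largest eigenvalue with $\Pi_\lambda\zeta\ne0$. Since $\mathcal Q^\perp$ is $L$-invariant, $\Pi_\lambda\zeta\in\mathcal Q^\perp$, and hence $A\Pi_\lambda\zeta\ne0$. By (4), $B_k^T\zeta/\rho_k(\lambda)\to A\Pi_\lambda\zeta$. Thus $\rho(\lambda)\in\ell^r$, and the same holds for all smaller eigenvalues. $\square$

Upper bounds on leakage come from changing the noise instead of the data. Say that a deterministic sequence $u$ *imitates $v$ from time $m$* if the inputs $(x(0)+v,\xi)$ and $(x(0),\xi+u)$ always produce the same tapped messages at all times $k\ge m$. This relation is linear in $(v,u)$. When it holds, Lemma 2.2 bounds $\epsilon_m(v,\eta)$ and $d_m(v)$ by norms of $u$.

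Define the diagonal matrices
$$\Psi_{k,m}=p_k(D)p_m(D)^{-1},\qquad H_m=\sum_{k\ge m}b_k^{-2}\Psi_{k,m}^2 .$$
By (4),
$$\|H_m\|=\sum_{k\ge m}\frac{p_k(c_{\min})^2}{p_m(c_{\min})^2\,b_k^2}<\infty.\tag{7}$$

**Lemma 3.2.**

1) A sequence $u$ supported on $k<m$ imitates $\sum_kB_ku(k)$ from time $m$.

2) Every $v$ is imitated from time $m$ by the sequence with $u(k)=0$ for $k<m$ and $u(k)=\Psi_{k,m}P_mv/b_k$ for $k\ge m$. This sequence lies in $\ell^1$, and $\|u\|_2^2=v^TP_mH_mP_mv$.

3) Every $v\in\mathcal K^\perp$ is imitated by $u=0$. Every $v\in\mathcal K^\perp+\mathcal Q$ is imitated from time $m$ by a sequence supported on $k\ge m$ whose $\ell^1$ norm tends to zero as $m\to\infty$.

*Proof:* 1) By (6), both inputs give the same $x(m)$, and their later noises agree.

2) The two states at time $m$ differ by $P_mv$. Suppose that they differ by $\Psi_{k,m}P_mv=b_ku(k)$ at time $k$. Then the messages at time $k$ agree. By the first form of (2), the next states differ by $\Psi_{k+1,m}P_mv$. Summability follows from Assumption 2.2 b), and the norm formula from the definition of $H_m$.

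3) Adding $v$ to $x(0)$ adds $P_kv$ to $y(k)$. If $v\perp\mathcal K$, this vector vanishes on $\mathcal O$. If $v\in\mathcal Q\cap E_\lambda$, the sequence in part 2) equals $p_k(\lambda)v/b_k$ for $k\ge m$, with $\lambda\ge c_{\min}$. Its $\ell^1$ norm is the tail of a convergent series. $\square$

**Lemma 3.3.** Let $\mathcal S$ be a subspace, let $n\ge0$, and let $(q,r)$ be $(1,\infty)$ or $(2,2)$. Suppose that
$$t>\sup\{\zeta^Tv:\ \zeta\in\mathcal S,\ \|(B_k^T\zeta)_{k\ge n}\|_r\le1\}.$$
Then $v=\sum_{k\ge n}B_ku(k)+w$, where $w\perp\mathcal S$ and $u$ is finitely supported with $\|u\|_q\le t$.

*Proof:* Let $\mathcal B$ be the set of vectors having such a representation with $\|u\|_q\le1$. It is convex and symmetric, and its polar is the set over which the supremum is taken. Choose $t'$ strictly between the supremum and $t$. The bipolar theorem gives $v/t'\in\overline{\mathcal B}$. Since $0$ is a relative interior point of $\mathcal B$, it follows that $v/t\in\mathcal B$. $\square$

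Lower bounds on leakage come from linear statistics. Let $m'$ be the first index with $\sum_{m\le k<m'}\alpha_k\ge1$.

**Lemma 3.4.** There is a constant $C$ with the following property. For all large $m$ and all $\zeta\in\mathcal K$, some linear function $T_m$ of the tapped messages at times $m\le k<m'$ satisfies
$$T_m=\zeta^Tx(0)+\sum_{k<m}\zeta^TB_k\xi(k)+\sum_{m\le k<m'}h_k^T\xi(k),\qquad \|h_k\|\le C\|\rho_k(L)\zeta\|,\tag{8}$$
with deterministic $h_k$.

*Proof:* Let $I_{\mathcal O}$ be the coordinate projection onto $\mathcal O$, and put $\Phi_k=P_kP_m^{-1}$. Since $\alpha_k\to0$,
$$W_m:=\sum_{m\le k<m'}\alpha_k\Phi_kI_{\mathcal O}\Phi_k\ \longrightarrow\ W:=\int_0^1e^{-tL}I_{\mathcal O}e^{-tL}\,dt .$$
These matrices have range in $\mathcal K$. If $g^TWg=0$, then $I_{\mathcal O}e^{-tL}g=0$ on $[0,1]$, so $g\perp\mathcal K$. Hence $W$ is positive definite on $\mathcal K$. For large $m$, we can therefore solve $W_mg=P_m^{-1}\zeta$ with $\|g\|\le C_1\|P_m^{-1}\zeta\|$.

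Set $T_m=\sum_{m\le k<m'}\alpha_kg^T\Phi_kI_{\mathcal O}y(k)$, and substitute
$$y(k)=\Phi_kx(m)+\sum_{m\le l<k}\alpha_lb_lP_kP_{l+1}^{-1}A\xi(l)+b_k\xi(k).$$
The terms in $x(m)$ add up to $\zeta^TX_m$, which by (6) gives the first two terms of (8). The matrices $\Phi_k$ and $P_kP_{l+1}^{-1}$ are contractions, and the step-sizes in the window sum to at most $2$. So the coefficient of $\xi(l)$, for $l\ge m$, has norm at most $\alpha_lb_l(1+2\|A\|)\|g\|$. Finally, $\alpha_lb_l\|P_m^{-1}\zeta\|\le\|\rho_l(L)\zeta\|$. $\square$

When $\mathcal O=\mathcal V$, the first form of (2) also lets the eavesdropper compute
$$R_m(k):=y(k)-\sum_{m\le l<k}\alpha_l\Psi_{k,l+1}Ay(l)=\Psi_{k,m}x(m)+b_k\xi(k),\qquad k\ge m.\tag{9}$$
In this case the level from time zero is the sum of sensitivities used in [1]:
$$\epsilon_0(\delta e_i,0)=\delta\sum_kp_k(c_i)/b_k.\tag{10}$$
The upper bound follows from Lemma 3.2, part 2). For the lower bound, apply (5) to $\theta\sum_{k<n}e_i^TR_0(k)/b_k$ and let $n\to\infty$, $\theta\to1$.

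### B. Limiting information

Let $\Pi$ be the orthogonal projection onto $\mathcal S_2$. Since $\sum_k\|\Pi B_k\|^2<\infty$, the series
$$Z=\Pi x(0)+\sum_{k\ge0}\Pi B_k\xi(k)$$
converges almost surely and in mean square. Its component along $s$ is $x^\star s$.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold, and let $\mathcal O$ be any nonempty tapped set. Then
$$\mathcal F_\infty=\sigma(Z)\quad\text{up to null sets.}$$
Moreover, for all $x,x'$ and $\epsilon\ge0$,
$$\lim_{m\to\infty}\ \sup_{F\in\mathcal F_m}\big[\mathbb P_{x'}(F)-e^\epsilon\mathbb P_x(F)\big]=\sup_G\big[\mathbb P_{x'}(Z\in G)-e^\epsilon\mathbb P_x(Z\in G)\big].\tag{11}$$
In particular, $d_m(v)\to0$ if and only if $v\perp\mathcal S_2$.

*Proof:* The proof has four steps.

**Step 1: The eavesdropper recovers $Z$.** For $\zeta\in\mathcal S_2$, (8) gives
$$\mathbb E(T_m-\zeta^TZ)^2=O\Big(\sum_{k\ge m}\|\rho_k(L)\zeta\|^2\Big)\to0 .$$
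The difference $T_m-\zeta^TZ$ does not involve $x(0)$. It therefore tends to zero almost surely along one deterministic subsequence, for every $x(0)$. Thus $Z$ agrees almost surely with a fixed $\mathcal F_\infty$-measurable function of the messages.

**Step 2: Every other direction is cheap to imitate.** Fix $n\ge0$, $\tau>0$ and $v\perp\mathcal S_2$. Apply Lemma 3.3 with $\mathcal S=\mathcal K\cap\mathcal Q^\perp$ and $q=2$. By Lemma 3.1, every feasible $\zeta$ lies in $\mathcal S_2$, so the supremum is zero. Hence
$$v=\sum_{k\ge n}B_ku(k)+w,\qquad \|u\|_2\le\tau,\qquad w\in\mathcal K^\perp+\mathcal Q,$$
with $u$ finitely supported. By Lemma 3.2, $v$ is imitated from some time on by an $\ell^1$ sequence that is supported on $k\ge n$ and has $\ell^2$ norm at most $2\tau$.

**Step 3: Every tail event is determined by $Z$.** Let $F\in\mathcal F_\infty$, and write $\xi_{\ge n}=(\xi(k))_{k\ge n}$. Since $F\in\mathcal F_n$, its indicator has the form $\phi_n(X_n,\xi_{\ge n})$. Put $g_n(X)=\mathbb E\phi_n(X,\xi_{\ge n})$.

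The event $F$ belongs to every $\mathcal F_m$. Step 2 and Lemma 2.2 therefore give $|g_n(X+v)-g_n(X)|\le\tau$ for all $X$, all $v\perp\mathcal S_2$ and all $\tau>0$. Hence $g_n(X_n)=g_n(\Pi X_n)$. By Lévy's zero–one law, this converges almost surely to $1_F$.

For $n\ge l$, the vector $\Pi X_n=Z-\sum_{k\ge n}\Pi B_k\xi(k)$ is a function of $(Z,\xi_{\ge l})$. So for each $l\ge1$ there is a measurable $f_l$ with
$$1_F=f_l(Z,\xi_{\ge l})\quad\text{a.s.}$$

It remains to remove the dependence on $\xi_{\ge l}$. By Lemma 3.1, $B_0^T$ is injective on $\mathcal S_2$, so $\Pi B_0$ maps onto $\mathcal S_2$. Given $\xi_{\ge1}$, the vector $Z$ thus has a strictly positive density on $\mathcal S_2$. The law of $(Z,\xi_{\ge1})$ is therefore equivalent to the product of Lebesgue measure and the law of $\xi_{\ge1}$.

By Fubini's theorem, for almost every $z$ we have $f_1(z,\xi_{\ge1})=f_l(z,\xi_{\ge l})$ almost surely, for all $l$. Kolmogorov's zero–one law makes $f_1(z,\cdot)$ almost surely constant. Hence $F\in\sigma(Z)$ up to a null set.

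**Step 4: Passage to the limit.** By Lemma 3.2, part 2), with $m=0$, the laws $\mathbb P_x$ and $\mathbb P_{x'}$ are equivalent, so they have the same null sets. Let $\Lambda=d\mathbb P_{x'}/d\mathbb P_x$. The supremum on the left of (11) equals $\mathbb E_x(\mathbb E_x[\Lambda\mid\mathcal F_m]-e^\epsilon)^+$. Reverse martingale convergence, with Steps 1 and 3, gives (11). The last claim follows because adding $v$ to $x(0)$ translates $Z$ by $\Pi v$. $\square$

**Remark 3.1.** Suppose that the eigenvalues with $\rho(\lambda)\in\ell^2$ are simple and their eigenvectors do not vanish at agent $i$. Then tapping agent $i$ alone gives the same limiting information as tapping everyone.

**Remark 3.2.** The restriction to messages matters. For $v\in\mathcal Q\cap E_\lambda$, we have $v^Tx(k)=p_k(\lambda)v^Tx(0)$. An intruder who reads the states recovers $v^Tx(0)$ at any time.

### C. Privacy analysis

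Theorem 3.1 does not determine the pure level, which is sensitive to arbitrarily rare events. For a subspace $\mathcal S$, define
$$J_{\mathcal S}(v)=\sup\big\{\zeta^Tv:\ \zeta\in\mathcal S,\ \|A\rho_k(L)\zeta\|_\infty\le1\text{ for all }k\ge0\big\}.\tag{12}$$
By Lemma 3.1, the constraint at $k=0$ makes this finite when $\mathcal S\subseteq\mathcal S_\infty$.

**Theorem 3.2.** Suppose that Assumptions 2.1 and 2.2 hold, and put $\epsilon_\infty(v)=\lim_m\epsilon_m(v,0)$.

1) For every tapped set, $J_{\mathcal S_0}(v)\le\epsilon_\infty(v)\le J_{\mathcal S_\infty}(v)$. Moreover, $\epsilon_\infty(v)=0$ if and only if $v\perp\mathcal S_\infty$.

2) If $\mathcal O=\mathcal V$, then $\epsilon_\infty(v)=J_{\mathcal S_\infty}(v)$.

3) If $\rho(\lambda_2)$ is unbounded, then for every tapped set and every agent,
$$\epsilon_\infty(\delta e_i)=\frac{\delta}{c_{\max}\max_k\alpha_kb_k}.$$

*Proof:* 1) By Lemma 3.1, $J_{\mathcal S_\infty}=J_{\mathcal K\cap\mathcal Q^\perp}$. For $t>J_{\mathcal S_\infty}(v)$, Lemma 3.3 gives $v=\sum_kB_ku(k)+w$, with $u$ finitely supported, $\|u\|_1\le t$ and $w\in\mathcal K^\perp+\mathcal Q$. Lemmas 3.2 and 2.2 yield $\epsilon_m(v,0)\le t+o(1)$. This proves the upper bound.

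Now let $\zeta\in\mathcal S_0$ be feasible in (12), and let $0<\theta<1$. Apply Lemma 3.4 to $\theta\zeta$. The noise coefficients before time $m$ are at most $\theta$ in absolute value, and the remaining ones tend to zero uniformly. Adding $v$ to $x(0)$ shifts the statistic by $\theta\zeta^Tv$. By (5), $\epsilon_m(v,0)\ge\theta\zeta^Tv$ for all large $m$. This proves the lower bound.

If $v\perp\mathcal S_\infty$, the upper bound is zero. Otherwise, choose $\zeta\in\mathcal S_\infty$ with $\zeta^Tv>0$. The noise coefficients in (8) are bounded uniformly in $m$, so after scaling $\zeta$ they are at most $1/2$. Then (5) gives $\epsilon_\infty(v)\ge\zeta^Tv>0$.

2) Fix $m$ and a feasible $\zeta\in\mathcal S_\infty$. Put $\zeta_k=P_k^{-1}\zeta$, so that
$$b_k^{-1}B_k^T\zeta=\alpha_kA\zeta_{k+1}=\zeta_k-(I-\alpha_kD)\zeta_{k+1}.$$
By (9) and telescoping, the eavesdropper can compute
$$\sum_{m\le k<n}b_k^{-1}\zeta^TB_kR_m(k)=(\zeta_m-\Psi_{n,m}\zeta_n)^Tx(m)+\sum_{m\le k<n}\zeta^TB_k\xi(k).$$
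All eigenvalues occurring in $\zeta$ are below $c_{\min}$, so (4) gives $\Psi_{n,m}\zeta_n\to0$ as $n\to\infty$. By (6), the noise coefficients of this statistic are at most $1+o(1)$, and $v$ shifts it by $\zeta^Tv+o(1)$. Multiply the statistic by a constant just below $1$ and apply (5). In the limit, $\epsilon_m(v,0)\ge\zeta^Tv$.

3) Here $\mathcal S_0=\mathcal S_\infty=\mathbb Rs$ and $\|A\rho_k(L)s\|_\infty=c_{\max}\alpha_kb_k$. Apply part 1). $\square$

For the harmonic step-size matched to the spectral gap, the two tests become conditions on the noise alone. Note that $v\perp s$ means that $x$ and $x+v$ have the same signed average.

**Corollary 3.1.** Suppose that Assumptions 2.1 and 2.2 hold with $\alpha_k=1/(\lambda_2(k+k_0))$. Suppose also that some eigenvector for $\lambda_2$ is nonzero at a tapped agent.

1) $d_m(v)\to0$ for all $v\perp s$ if and only if $\sum_kb_k^2=\infty$.

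2) $\epsilon_m(v,0)\to0$ for all $v\perp s$ if and only if $\sup_kb_k=\infty$.

3) If $b_k\equiv b$ and $\mathcal O=\mathcal V$, some agent $i$ has $\epsilon_m(\delta e_i,0)=\epsilon_0(\delta e_i,0)$ for every $m$.

*Proof:* Assumption 2.2 forces $k_0>1$. We have $p_{k+1}(\lambda_2)=(k_0-1)/(k+k_0)$, and so
$$\rho_k(\lambda_2)=\frac{b_k}{\lambda_2(k_0-1)}.$$
Parts 1) and 2) now follow from Theorems 3.1 and 3.2.

In part 3), $\rho_k(\lambda_2)$ is a constant $\rho$, so $\lambda_2<c_{\min}$. Take a nonzero $\zeta\in E_{\lambda_2}$, and let $i$ maximize $|(A\zeta)_i|=(c_i-\lambda_2)|e_i^T\zeta|$. Scale $\zeta$ so that $\rho(A\zeta)_i=1$. Then $\zeta$ is feasible, and Theorem 3.2 gives
$$\epsilon_\infty(\delta e_i)\ge\frac{\delta\lambda_2(k_0-1)}{b(c_i-\lambda_2)}.$$
On the other hand, $kp_k(c_i)\to0$ by (4), and
$$(c_i/\lambda_2-1)p_k(c_i)=(k+k_0-1)p_k(c_i)-(k+k_0)p_{k+1}(c_i).$$
Summing over $k$ shows that (10) equals the lower bound. Monotonicity in $m$ finishes the proof. $\square$

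**Remark 3.3.** Corollary 3.1 identifies something that the increasing noise of [1] achieves and, at this step-size, no bounded noise does. With constant noise, only $x^\star$ survives in $\mathcal F_\infty$. Yet the pure level of some agent never improves, however many initial rounds the eavesdropper misses.

We next describe the passage between the two tests. Let
$$\alpha_k=\frac a{k+k_0},\qquad b_k=\underline b\,(k+k_0)^\gamma,\qquad a,\underline b>0.\tag{13}$$
For $a\lambda_N<k_0$, we have $p_k(z)\asymp k^{-az}$ and $\rho_k(\lambda)\asymp k^{a\lambda+\gamma-1}$. Assumption 2.2 then amounts to $1-ac_{\min}<\gamma<1/2$. The modes in $\mathcal S_2$ have $a\lambda+\gamma<1/2$, and those in $\mathcal S_\infty$ have $a\lambda+\gamma\le1$.

**Theorem 3.3.** Suppose that Assumptions 2.1 and 2.2 hold with the schedule (13). Let $0<\kappa<1$, and suppose that no eigenvalue satisfies $a\lambda+\gamma=(1+\kappa)/2$. Then, for every tapped set and every $v$,
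$$\lim_{m\to\infty}\epsilon_m\big(v,e^{-m^\kappa}\big)=J_{\mathcal S}(v),\qquad \mathcal S=\bigoplus_{a\lambda+\gamma<(1+\kappa)/2}(\mathcal K\cap E_\lambda).$$

*Proof:* Put $\eta_m=e^{-m^\kappa}$. For $t>J_{\mathcal S}(v)$, Lemma 3.3 gives
$$v=\sum_kB_ku(k)+w_1+w_2 .$$
Here $u$ is finitely supported with $\|u\|_1\le t$, $w_1\perp\mathcal K$, and $w_2$ involves only eigenvalues with $a\lambda+\gamma>(1+\kappa)/2$. By (7), $\|H_m\|\asymp m^{1-2\gamma}$. Lemma 3.2 therefore imitates $w_2$ from time $m$ by a sequence $u'$ with
$$\|u'\|_2^2\le\|H_m\|\,\|P_mw_2\|^2=o(m^{-\kappa}).$$
Hence $\psi_{\eta_m}(\|u'\|_2)\to0$, and Lemma 2.2 gives $\epsilon_m(v,\eta_m)\le t+o(1)$.

Conversely, take a feasible $\zeta\in\mathcal S$ and $0<\theta<1$, and apply Lemma 3.4 to $\theta\zeta$. Since $\mathcal S\subseteq\mathcal S_0$, all noise coefficients are at most $\theta$ for large $m$. Since $m'=O(m)$, their squares sum to
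$$O\Big(\sum_{k<m'}\|\rho_k(L)\zeta\|^2\Big)=o(m^\kappa).$$
The last term of (5) thus tends to zero, and $\liminf_m\epsilon_m(v,\eta_m)\ge\theta\zeta^Tv$. $\square$

### D. Finite starting times and algorithm design

Define
$$\Sigma_m=\sum_{k<m}B_kB_k^T+P_m^{-1}H_m^{-1}P_m^{-1},\qquad \mu_m(v)=\big(v^T\Sigma_m^{-1}v\big)^{1/2}.$$

**Theorem 3.4.** Suppose that Assumptions 2.1 and 2.2 hold and $\mathcal O=\mathcal V$. For all $m$, $v$ and $0<\eta<1$,
$$\min\Big\{\frac{\mu_m(v)}8,\frac12\Big\}\le d_m(v)\le\frac{\mu_m(v)}2,\qquad \epsilon_m(v,\eta)\le\psi_\eta(\mu_m(v)).$$

*Proof:* Let $v\ne0$, $\mu=\mu_m(v)$ and $\zeta=\Sigma_m^{-1}v$. Set $u(k)=B_k^T\zeta$ for $k<m$, and $u(k)=\Psi_{k,m}H_m^{-1}P_m^{-1}\zeta/b_k$ for $k\ge m$. By Lemma 3.2, $u$ imitates $\Sigma_m\zeta=v$ from time $m$, and $\|u\|_2^2=\zeta^T\Sigma_m\zeta=\mu^2$. Lemma 2.2 gives both upper bounds.

By (9) and (6),
$$\sum_{k\ge m}b_k^{-1}u(k)^TR_m(k)=\zeta^Tx(0)+\mu U,\qquad U=\mu^{-1}\sum_{k\ge0}u(k)^T\xi(k).$$
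Adding $v$ to $x(0)$ shifts this statistic by $\mu^2$. The variable $U$ has variance $2$. It is symmetric and unimodal, because independent sums and weak limits preserve this property. Testing at the midpoint gives $d_m(v)\ge\mathbb P(|U|\le\mu/2)$. For $0\le t\le2$, unimodality and Chebyshev's inequality give
$$\mathbb P(|U|\le t)\ge\tfrac t2\,\mathbb P(|U|\le2)\ge\tfrac t4 .\qquad\square$$

The optimal algorithm of [4] perturbs each initial state once by $\mathrm{Lap}(0,\delta/\epsilon)$ and then iterates $I-hL$ without noise. Its variance is $2\delta^2/(N\epsilon^2)$. Unless $1/h$ is an eigenvalue, one full round of exact messages determines all perturbed initial states. The advantage against an agent then stays at $1-e^{-\epsilon/2}$ for every $m$. Persistent noise improves on this at arbitrarily small cost in variance.

**Theorem 3.5.** Suppose that Assumption 2.1 holds. Add independent $\mathrm{Lap}(0,\delta/\epsilon)$ variables to the initial states, and then run (1)–(2) with
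$$\alpha_k=a(k+k_0)^{-\beta},\qquad b_k=\underline b\,(k+k_0)^\gamma,$$
where $a,k_0,\underline b>0$, $0<\beta<1$, $\gamma<\beta-1/2$ and $\alpha_0\lambda_N<1$.

1) The algorithm is $\epsilon$-differentially private from time zero. The limit $x^\star$ is unbiased, and $\mathrm{Var}(x^\star)\to2\delta^2/(N\epsilon^2)$ as $\underline b\to0$.

2) For every tapped set and every agent, $d_m(\delta e_i)\le\bar\mu_m/2$ and $\epsilon_m(\delta e_i,\eta)\le\psi_\eta(\bar\mu_m)$, where
$$\bar\mu_m^2=\frac{\epsilon^2}N+\delta^2p_m(\lambda_2)^2\|H_m\|\ \longrightarrow\ \frac{\epsilon^2}N .$$

3) Consider any algorithm with an $\mathcal F_\infty$-measurable statistic that, for all $x(0)\in\mathbb R^N$, is unbiased for $s^Tx(0)/N$ and has variance at most $4\delta^2/(N\epsilon^2)$. Then some $\delta$-adjacent pair has advantage at least $1/(2\lceil8\sqrt N/\epsilon\rceil)$ for every $m$.

*Proof:* Assumption 2.2 holds, because $p_k(z)$ decays faster than any power of $k$ when $z>0$. Part 1) follows from post-processing and (3).

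For part 2), write $\delta e_i=(\delta s_i/N)s+w$, where $w\perp s$ and $\|w\|\le\delta$. The first term is imitated by shifting the standardized initial perturbation by $(\epsilon s_i/N)s$, which has squared norm $\epsilon^2/N$. Lemma 3.2 imitates $w$ on disjoint coordinates, with squared norm at most $\delta^2p_m(\lambda_2)^2\|H_m\|$. Now apply Lemma 2.2. Splitting (7) at $k=2m$ shows that $\|H_m\|$ grows at most polynomially, which gives the limit.

For part 3), let $n=\lceil8\sqrt N/\epsilon\rceil$. The means of the statistic at $x$ and $x+n\delta e_i$ differ by at least four times the bound on its standard deviation. By Chebyshev's inequality, the midpoint test has advantage at least $1/2$. One of the $n$ adjacent steps between these states contributes at least $1/(2n)$. $\square$

**Remark 3.4.** No such gain is possible for the pure level of (1)–(2) on a regular graph. Since $s\in\mathcal S_0$, Theorem 3.2 and (3) give $\epsilon_\infty(\delta e_i)^2\,\mathrm{Var}(x^\star)\ge2\delta^2/N$.

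### E. Trade-off between convergence rate and late privacy

Let $M_k=\mathbb E\|x(k)-x^\star s\|^2$. Without noise, the worst-case order of $M_k$ is $p_k(\lambda_2)^2$.

**Theorem 3.6.** Suppose that Assumptions 2.1 and 2.2 hold and $\mathcal O=\mathcal V$.

1) If $\sum_k\rho_k(\lambda_2)^2<\infty$, then $M_k=O(p_k(\lambda_2)^2)$, and $\lim_md_m(v)>0$ for every nonzero $v\in E_{\lambda_2}$.

2) Otherwise, $M_k/p_k(\lambda_2)^2\to\infty$, and $\mathcal F_\infty=\sigma(x^\star)$ up to null sets.

*Proof:* The claims about the eavesdropper follow from Theorem 3.1. By (3) and (6), with $\|\cdot\|_F$ the Frobenius norm,
$$M_k=\frac{2\sum_ic_i^2}N\sum_{l\ge k}\alpha_l^2b_l^2+\sum_{\lambda>0}p_k(\lambda)^2\Big(\|\Pi_\lambda x(0)\|^2+2\|\Pi_\lambda A\|_F^2\sum_{l<k}\rho_l(\lambda)^2\Big).\tag{14}$$
For $l\ge k$, we have $\alpha_lb_l\le p_k(\lambda_2)\rho_l(\lambda_2)$. For $l<k$ and $\lambda\ge\lambda_2$, we have $p_k(\lambda)\rho_l(\lambda)\le p_k(\lambda_2)\rho_l(\lambda_2)$. This proves part 1).

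For part 2), suppose first that $\lambda_2<c_{\min}$. Then $\Pi_{\lambda_2}A\ne0$ by Lemma 3.1, and the term $\lambda=\lambda_2$ in (14) proves the claim.

Suppose instead that $\lambda_2\ge c:=c_{\min}$. Telescoping and the Cauchy–Schwarz inequality give
$$\frac{p_k(\lambda_2)^2}{c^2}\le\frac{p_k(c)^2}{c^2}=\Big(\sum_{l\ge k}\alpha_lp_l(c)\Big)^2\le\sum_{l\ge k}\alpha_l^2b_l^2\cdot\sum_{l\ge k}\frac{p_l(c)^2}{b_l^2}.$$
The last factor tends to zero, so the first term of (14) proves the claim. $\square$

**Remark 3.5.** For the schedule (13), the two cases meet at $a\lambda_2+\gamma=1/2$. This is where the mean-square rate in [1, Theorem 3.5] changes form. That threshold therefore also decides whether a late eavesdropper learns more than the consensus value.

## IV. Numerical example

Consider a ring of six agents in which the edges $\{3,4\}$ and $\{6,1\}$ have weight $-1$ and the others have weight $1$. Every degree is $2$, and the Laplacian spectrum is $0,1,1,3,3,4$. Take $\delta=1$, $\mathcal O=\mathcal V$ and
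$$\alpha_k=\frac1{k+5},\qquad b_k=5\Big(1+\frac k5\Big)^\gamma,\qquad -1<\gamma<\frac12 .$$
Then $p_k(2)=12/((k+3)(k+4))$ and $\rho_k(1)=b_k/4$.

For $\gamma\le0$, we have $\mathcal S_\infty=E_0\oplus E_1$. By reflection symmetry about agent $i$, it suffices to take in (12) vectors with $j$-th entry $s_j(u+w\cos(\pi(j-i)/3))$. The constraints become
$$2\alpha_kb_k|u|+\tfrac14b_k|w|\le1,$$
and the one at $k=0$ implies the rest. Maximizing $|u+w|$ gives $\epsilon_\infty(e_i)=4/5$. For $\gamma>0$, Theorem 3.2 gives $\epsilon_\infty(e_i)=1/2$. In the table, the values from (10) and (3) are rounded.

| Noise | $\gamma$ | $\dim\mathcal S_2$ | $\epsilon_0(e_i,0)$ | $\epsilon_\infty(e_i)$ | $\mathrm{Var}(x^\star)$ |
|---|---|---|---|---|---|
| decaying | $-3/4$ | 3 | 2.34 | $4/5$ | 3.4 |
| constant | $0$ | 1 | 0.80 | $4/5$ | 7.4 |
| increasing | $1/4$ | 1 | 0.68 | $1/2$ | 14.0 |

The decaying noise leaves two disagreement modes visible forever. Tapping only the agent opposite to $i$ already gives the limiting level $4/5$. The constant noise removes these modes from $\mathcal F_\infty$, but its pure level never improves. The increasing noise removes them in both senses. The three rows share their initial noise scale and are not a comparison at equal accuracy.

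For $\gamma=-1/4$, Theorem 3.3 shows an intermediate behavior. The limit of $\epsilon_m(e_i,e^{-m^\kappa})$ is $1/2$ for $0<\kappa<1/2$ and $4/5$ for $1/2<\kappa<1$.

## V. Conclusion

Under Assumptions 2.1 and 2.2, the late messages of the algorithm in [1] retain exactly a noisy copy of the observable modes with square-summable $\rho(\lambda)$. Pure differential privacy retains the possibly larger set of modes with bounded $\rho(\lambda)$. At the harmonic step-size matched to the spectral gap, with all agents tapped, unbounded noise is necessary and sufficient to erase all disagreement modes in the pure sense.

One case is only bounded here: the exact pure level when some agents are untapped and an observable mode has $\rho(\lambda)$ bounded but not tending to zero. Switching topologies and nonlinear couplings also remain open.
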